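# Minimax-Optimal Dimension-Free Data Filtering with Unknown Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

A data filter uses a small sample from a target distribution to extract more such data from a large mixed pool. Under a margin assumption, a recent result bounds the total variation error of filtering independently of the dimension. We determine the optimal error up to absolute constants, jointly in both sample sizes, the mixing weight, the margin, both overlap parameters and the confidence. The optimal rate is smaller than the earlier upper bound and larger than the earlier lower bound, and it is not additive in the two sample sizes. Our filter attains it without knowing any parameter of the problem. It also reduces the coefficient of the overlap error to $1+\eta$ for any $\eta>0$, where $1$ is best possible. The guarantee extends to nonlinear filters and to pools that are not mixtures containing the target.

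## 1 Introduction

Training corpora are often built by fitting a classifier to a few trusted documents and running it over a web crawl. The paper *Dimension-Free Data Filtering* (Anonymous, 2027), henceforth DFDF, gave a guarantee for this practice. If a hyperplane nearly separates the target from the rest of the pool with a margin, then the filtered distribution is close to the target in total variation, in any dimension.

Several questions remain. The lower bound in DFDF matches only one term of its upper bound, and only up to a logarithm. The upper bound deteriorates as good examples become rarer, even if their number stays fixed. The algorithm needs parameters of the unknown distributions, and the analysis needs the pool to contain an exact copy of the target. We therefore ask: what is the smallest possible filtering error, and can it be reached from the samples alone?

### 1.1 Our results

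**Model for data filtering.** In DFDF, one observes $n$ samples from a target $\mathsf S$ and $N$ samples from $\mathsf B=p\mathsf S+(1-p)\mathsf O$. All points have norm at most $R$, and some $v$ with $\|v\|\le1$ satisfies
$$\mathsf S(\langle v,x\rangle\le\gamma)\le\varepsilon_{\mathsf S},\qquad \mathsf O(\langle v,x\rangle\ge-\gamma)\le\varepsilon_{\mathsf O}.$$
We call this the *mixture model*. A filter $f:\mathbb R^d\to[0,1]$ keeps $x$ with probability $f(x)$, and $\mathsf B^f$ is the law of a kept sample. Write
$$D=R^2/\gamma^2,\qquad m=pN,\qquad \operatorname{Log}z=\max\{1,\log z\}.$$
Thus $m$ is the expected number of good examples in the pool. With its logarithms made explicit, the proof of the main theorem of DFDF bounds $d_{\rm tv}(\mathsf B^f,\mathsf S)$ by
$$O\left(\varepsilon_{\mathsf S}+\frac{\varepsilon_{\mathsf O}}p+\frac Dn\operatorname{Log}\frac nD+\frac Dm\operatorname{Log}\frac m{pD}+\Big(\frac1n+\frac1m\Big)\operatorname{Log}\frac1\delta\right).\tag{1}$$
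There, the coefficient of $\varepsilon_{\mathsf S}$ exceeds $330$ and that of $\varepsilon_{\mathsf O}/p$ is $6$.

To state the optimal rate, put
$$\varepsilon=\varepsilon_{\mathsf S}+\frac{\varepsilon_{\mathsf O}}{p+\varepsilon_{\mathsf O}},\qquad \sigma=\frac Dn\operatorname{Log}\frac nD,\qquad \alpha=\varepsilon_{\mathsf S}+\sigma,\qquad \beta=\frac Dm\operatorname{Log}\frac mD,$$
$$\rho=\sigma+\frac Dm+\frac{\beta}{\operatorname{Log}(\beta/\alpha)}+\Big(\frac1n+\frac1m\Big)\operatorname{Log}\frac1\delta .\tag{2}$$

**Theorem 1** (Theorem 9, mixture case). *For every $\eta\in(0,1]$ there is an algorithm whose only inputs are the two samples and whose output $f$ has the following property. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$d_{\rm tv}(\mathsf B^f,\mathsf S)\le(1+\eta)\,\varepsilon+C_\eta\,\rho ,$$
*where $C_\eta$ depends only on $\eta$. The binary filter $\mathbf 1[f\ge1/2]$ satisfies twice this bound.*

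To interpret (2), take zero overlap and constant $\delta$. Up to constants, the rate is as follows.

| Regime | Optimal error |
|---|---|
| $n\le m$ | $\frac Dn\operatorname{Log}\frac nD$ |
| $n\ge m$ | $\frac Dm\left(1+\frac{\operatorname{Log}(m/D)}{\log(1+n/m)}\right)$ |

In contrast with (1), the rarity of good examples costs nothing once their number $m$ is given. In addition, extra *target* samples reduce the error caused by a small *pool*. The logarithm disappears altogether when $n\ge m^2/D$.

The overlap term also improves. It stays informative when $\varepsilon_{\mathsf O}>p$, where (1) is vacuous.

The algorithm first labels the pool. It bounds the fraction of good pool points that each candidate could discard, and chooses the candidate with the best certified product of precision and recall. The certificate involves only the good points, so the amount of bad data never enters it. To score a new point, the algorithm adds it to the pool and labels the pool again.

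**Lower bounds.** Every term of Theorem 1 is necessary.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $D\ge11$, $0<p\le1/2$, $0<\delta<1/4$, $\varepsilon_{\mathsf S},\varepsilon_{\mathsf O}\in[0,1]$ and $n,N\ge1$. Consider any filtering algorithm, possibly randomized, that knows all these parameters. Then some instance of the mixture model, in some $\mathbb R^d$, has*
$$d_{\rm tv}(\mathsf B^f,\mathsf S)\ge c_0\min\{1,\varepsilon+\rho\}$$
*with probability greater than $\delta$. The same holds with the right side replaced by any number below $(1-p)\max\{\varepsilon_{\mathsf S},\varepsilon_{\mathsf O}/(p+\varepsilon_{\mathsf O})\}$.*

So the minimax error is $\Theta(\min\{1,\varepsilon+\rho\})$. Letting $p\to0$ in the last statement shows that neither summand of $\varepsilon$ can have a universal coefficient below $1$. Our gain over (1) in the sample-size terms is logarithmic, and Theorem 2 shows that no further gain is possible.

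### 1.2 Related work

Filtering is a form of learning from positive and unlabeled (PU) examples (Denis, 1998). For classes of VC dimension $V$, Liu et al. (2002) obtained realizable rates of order $V\log n/n$. Blanchard et al. (2010) treated the related novelty detection problem. Mansouri & Ben-David (2025) proved lower bounds for both sample sizes, leaving logarithmic gaps, and studied agnostic PU learning with an unknown class prior. Coudray et al. (2022) also left a logarithmic gap, in a one-sample model. Lee et al. (2026) allow imperfect unlabeled data under a smoothness condition.

The closest work is DFDF. We go beyond it in four ways.

1. We replace its upper bound (1) and its lower bound $\Omega(D/n)$ by a single matching rate.
2. We obtain the optimal coefficient of the overlap error, up to $1+\eta$.
3. We need no problem parameters. The unknown-margin procedure of DFDF needs $p,R,\varepsilon_{\mathsf S},\varepsilon_{\mathsf O},\delta$ and a range for $\gamma$. It multiplies the error by the number of margins tried.
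4. We cover misspecified pools, kernels and arbitrary priors over filters. DFDF lists kernels and general filter classes as open directions.

**Ours vs. supervised bounds.** With both labels available, realizable margin classification has error $O(D/n)$ at constant confidence (see Aden-Ali et al., 2023). Optimal agnostic bounds are now known as well, for VC classes (Mathiasen et al., 2026) and partial classes (Zou, 2026). Theorem 2 shows that the supervised rate $D/n$ cannot be attained in filtering, even with an arbitrarily large pool.

**Borrowed techniques.** The selection criterion $\text{recall}^2/\Pr[f=1]$ is due to Lee & Liu (2003). We use PAC-Bayes inequalities in the style of Catoni (2007), with the Gaussian posteriors of Langford & Shawe-Taylor (2002), which DFDF also uses. Leave-one-out prediction follows Haussler et al. (1994). Its conversion to high probability through suffix averaging and two martingales is due to Aden-Ali et al. (2023).

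In the lower bounds, making $\mathsf B$ independent of the hidden parameter is an idea from DFDF. Hiding a sparse set to force a logarithm follows Massart & Nédélec (2006). Our argument for the term $D/m$ is akin to the claw-number bound of Mansouri & Ben-David (2025).

## 2 Preliminaries

For a measure $\mu$, write $\mu(f)=\int f\,d\mu$. Then $\mathsf B^f=f\mathsf B/\mathsf B(f)$, with $\mathsf B^f=\mathsf B$ if $\mathsf B(f)=0$. The target sample is $x_1^{\mathsf S},\dots,x_n^{\mathsf S}$ and the pool is $x_1,\dots,x_N$. All samples are independent. Let $\bar x=x/\|x\|$, and let $\bar0$ be a fixed unit vector.

Our upper bound holds in the following more general model.

**Definition 1** (Decomposition). *A $(p,\varepsilon_{\mathsf M})$-decomposition, with $p>0$, is a representation $\mathsf B=\mathsf G+\mathsf H$ by nonnegative measures such that $\mathsf G\le p\mathsf S$ and $\mathsf G(1)\ge p(1-\varepsilon_{\mathsf M})$.*

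Here $\varepsilon_{\mathsf M}$ is the fraction of the target that may be missing from the pool.

**Definition 2** (Overlap parameters). *A decomposition has parameters $(D,\varepsilon_{\mathsf S},\varepsilon_{\mathsf O})$, with $D\ge1$, if some $v$ with $\|v\|\le1$ satisfies*
$$\mathsf S\big(\langle v,\bar x\rangle\le D^{-1/2}\big)\le\varepsilon_{\mathsf S},\qquad \mathsf H\big(\langle v,\bar x\rangle\ge-D^{-1/2}\big)\le\varepsilon_{\mathsf O}.$$

The mixture model is the case $\mathsf G=p\mathsf S$, $\varepsilon_{\mathsf M}=0$, $D=R^2/\gamma^2$. (If $\gamma>R$, then $\varepsilon_{\mathsf S}\ge1$ and there is nothing to prove.)

For $x,y>0$, define
$$\Psi(x,y)=\frac{y}{\operatorname{Log}(y/x)},$$
and set $\Psi(x,y)=0$ if $xy=0$. This function is homogeneous of degree one and satisfies $\Psi(x,y)\le y$. It is nondecreasing in each argument, since $z/\operatorname{Log}z$ is nondecreasing. Hence multiplying either or both arguments by at most $c\ge1$ multiplies $\Psi$ by at most $c$. The third term of (2) is $\Psi(\alpha,\beta)$. Since $\beta/(D/m)^2\ge m/D$, we also have
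$$\Psi\big((D/m)^2,\beta\big)\le D/m.\tag{3}$$

Proofs not given in the main text appear in the appendices.

## 3 Filtering Algorithm

Let $\Pi$ be a prior on a parameter $g$ that indexes classifiers $g(x)\in\{0,1\}$, jointly measurably. Let $(Q_w)_{w\in\mathcal W}$ be a countable family of distributions on $g$, with a fixed enumeration and with $K(w)=d_{\rm KL}(Q_w\|\Pi)<\infty$. Set $\tau=\eta/100$ and
$$\varphi_w(x)=\Pr_{g\sim Q_w}[g(x)=0],\qquad \psi_w(x)=\max\{0,\,1-(1+\tau)\varphi_w(x)\}.$$
The candidate filter $\psi_w$ satisfies
$$\varphi_w\le1-\psi_w\le(1+\tau)\varphi_w.\tag{4}$$

For Theorem 1 we use the *Gaussian family*: $g(x)=\mathbf 1[\langle g,\bar x\rangle\ge0]$, $\Pi=\mathsf N(0,I)$, and $Q_w=\mathsf N(w,I)$ for $w\in\mathbb Q^d$. Then $K(w)=\|w\|^2/2$ and $\varphi_w(x)=\Phi(-\langle w,\bar x\rangle)$, where $\Phi$ is the standard normal distribution function.

**Algorithm.** For a finite multiset $U$, define
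$$a(w)=\frac1n\sum_{i=1}^n\varphi_w(x_i^{\mathsf S})+\frac{K(w)}{\tau n},\qquad A_U(w)=\sum_{x\in U}\psi_w(x),$$
$$b_U(w)=(1+6\tau)\,a(w)+\frac2{\tau^2}\,\Psi\Big(a(w),\frac{K(w)}{A_U(w)}\Big).$$
Call $w$ *admissible* if $A_U(w)>0$ and $b_U(w)\le1-\tau$. Let $w(U)$ be the first admissible $w$ for which
$$\frac{A_U(w)}{(1-b_U(w))^2}\tag{5}$$
is within $1$ of its infimum over admissible candidates. If no candidate is admissible, let $w(U)$ be the first element of $\mathcal W$.

Let $U_t$ be the multiset $\{x_1,\dots,x_t\}$, and let $T=\{\lfloor N/2\rfloor+1,\dots,N\}$. The output is
$$f=\frac1{|T|}\sum_{t\in T}f_t,\qquad f_t(x)=\psi_{w(U_{t-1}\uplus\{x\})}(x).\tag{6}$$

For the analysis, fix a decomposition. For $c\in[0,1]$, define the weighted error
$$L_c(f)=c\,\mathsf G(1-f)+(1-c)\,\mathsf H(f).$$
The following sharpening of Lemma 3 of DFDF shows that two weights suffice.

**Lemma 3.** *For every filter $f$ and every $z\in[0,1]$,*
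$$d_{\rm tv}(\mathsf B^f,\mathsf S)\le\varepsilon_{\mathsf M}+\max\{z,\ L_1(f)/p,\ L_z(f)/p\}.$$

Fix a comparator $w^*\in\mathcal W$ that does not depend on the data. Put
$$q=\mathsf S(\varphi_{w^*}),\qquad h=\mathsf H(\psi_{w^*})/p,\qquad K^*=K(w^*),\qquad u=\log(12/\delta),$$
$$\varepsilon^*=q+\frac h{1+h},\qquad r=\varepsilon_{\mathsf M}+\frac{K^*}n+\Psi\Big(q+\frac{K^*}n,\frac{K^*}m\Big)+\frac un+\frac um.\tag{7}$$
In this section and Appendix B, $O(\cdot)$ hides constants that depend only on $\eta$. Our goal is the bound $(1+\eta)\varepsilon^*+O(r)$. Total variation is at most $1$, so in Lemmas 4–6 we may assume
$$(1+\eta)\varepsilon^*<1,\qquad r\le r_0,\tag{8}$$
where $r_0>0$ is sufficiently small in terms of $\eta$.

Give each pool point a hidden label $Z_i\in\{0,1\}$, so that the pairs $(x_i,Z_i)$ are i.i.d. and $\Pr[x_i\in E,Z_i=1]=\mathsf G(E)$. Write
$$k_t=\sum_{i\le t}Z_i,\qquad \mathrm{FN}_t(w)=\sum_{i\le t}Z_i(1-\psi_w(x_i)),\qquad \mathrm{FP}_t(w)=\sum_{i\le t}(1-Z_i)\psi_w(x_i).$$
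Abbreviate $A_t=A_{U_t}$, $b_t=b_{U_t}$ and $w_t=w(U_t)$. Then
$$A_t(w)=k_t-\mathrm{FN}_t(w)+\mathrm{FP}_t(w).\tag{9}$$

**False negatives.** Appendix B defines an event $\mathcal E$ of probability at least $1-8e^{-u}$. On this event we can bound the false negatives of all candidates at once.

**Lemma 4.** *On $\mathcal E$, every $t\in T$ satisfies $pt/(1+2\tau)\le k_t\le(1+2\tau)pt$. Moreover, for all $t\in T$ and $w\in\mathcal W$,*
$$\frac{\mathrm{FN}_t(w)}{k_t}\le(1+6\tau)a(w)+\frac2\tau\Psi\Big(a(w),\frac{K(w)}{k_t}\Big)+O(r).$$

A Bernstein-type bound would give $K(w)/k_t$ in place of $\Psi$. The improvement comes from the Poisson tail of a count with small mean.

**False positives.** We first bound the objective (5) at the comparator.

**Lemma 5.** *There is a deterministic $z\in[0,1-\tau]$ with $z\le(1+20\tau)\varepsilon^*+O(r)$ such that, on $\mathcal E$ and for every $t\in T$, the candidate $w^*$ is admissible for $U_t$ and*
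$$\frac{A_t(w^*)}{(1-b_t(w^*))^2}+1\le\frac{k_t}{1-z}.$$

This controls both kinds of error for the selected candidate.

**Lemma 6.** *On $\mathcal E$, for every $t\in T$ and $c\in\{1,z\}$,*
$$E_{t,c}:=c\,\mathrm{FN}_t(w_t)+(1-c)\,\mathrm{FP}_t(w_t)\le k_t\,(z+O(r)).$$

*Proof.* Drop the index $t$ and the argument $w_t$. By Lemma 5 and the choice of $w_t$,
$$(1-z)A\le k(1-b)^2,\qquad 0\le b\le1-\tau.\tag{10}$$
In particular $A\le k/\tau$, so $\Psi(a,K/k)\le\Psi(a,K/A)/\tau$. Lemma 4 now gives $\mathrm{FN}\le k(b+\Delta)$ for some $0\le\Delta=O(r)$.

By (9), $A\ge k(1-b-\Delta)$. Substitute this in (10) and divide by $k(1-b)$ to get $b\le z+\Delta/\tau$. This proves the case $c=1$. For $c=z$, equations (9) and (10) give
$$E_{t,z}=(1-z)A-(1-z)k+\mathrm{FN}\le k(1-b)-(1-z)k+k(b+\Delta)=k(z+\Delta).\qquad\square$$

It remains to pass from the pool to new points. The next lemma is the argument of Aden-Ali et al. (2023), applied with hidden labels and a random leave-one-out bound.

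**Lemma 7.** *For each fixed $c\in[0,1]$, with probability at least $1-2e^{-u}$,*
$$L_c(f)\le(1+\tau)^2\max_{t\in T}\frac{E_{t,c}}t+O(u/N).$$

We can now prove a guarantee for any family of candidates.

**Theorem 8.** *Fix $\eta\in(0,1]$, $\delta\in(0,1)$, a decomposition and $w^*\in\mathcal W$. With probability at least $1-\delta$, the filter (6) satisfies*
$$d_{\rm tv}(\mathsf B^f,\mathsf S)\le(1+\eta)\varepsilon^*+C_\eta r,$$
*and $\mathbf 1[f\ge1/2]$ satisfies twice this bound.*

*Proof.* Assume (8), and apply Lemma 7 with $c=1$ and $c=z$. Together with $\mathcal E$, the total failure probability is at most $12e^{-u}=\delta$. For both values of $c$, Lemmas 4–6 give
$$L_c(f)/p\le(1+\tau)^2(1+2\tau)z+O(r)\le e^{24\tau}\varepsilon^*+O(r)\le(1+\eta)\varepsilon^*+O(r).$$
The same bound holds for $z$, so Lemma 3 proves the first claim. The rounded filter $f'$ satisfies $f'\le2f$ and $1-f'\le2(1-f)$. Hence $L_c(f')\le2L_c(f)$, and Lemma 3 proves the second claim. $\square$

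Our main result follows by choosing the comparator.

**Theorem 9.** *Let $\eta\in(0,1]$ and $\delta\in(0,1)$. Suppose $\mathsf B$ has a $(p,\varepsilon_{\mathsf M})$-decomposition with parameters $(D,\varepsilon_{\mathsf S},\varepsilon_{\mathsf O})$. Let $f$ be given by (6) with the Gaussian family, and let $\rho$ be as in (2). With probability at least $1-\delta$,*
$$d_{\rm tv}(\mathsf B^f,\mathsf S)\le(1+\eta)\Big(\varepsilon_{\mathsf S}+\frac{\varepsilon_{\mathsf O}}{p+\varepsilon_{\mathsf O}}\Big)+C_\eta(\rho+\varepsilon_{\mathsf M}),$$
*and $\mathbf 1[f\ge1/2]$ satisfies twice this bound.*

*Proof.* We may assume $\rho\le\tau/2$. Let $\xi=D/n+(D/m)^2\le\rho$ and $s=\sqrt{2\log(1/\xi)}$. Choose $w^*\in\mathbb Q^d$ within distance $s$ of $2s\sqrt D\,v$.

If $\langle v,\bar x\rangle>D^{-1/2}$, then $\varphi_{w^*}(x)\le\Phi(-s)\le\xi$. If $\langle v,\bar x\rangle<-D^{-1/2}$, then $\varphi_{w^*}(x)\ge1-\xi\ge1/(1+\tau)$, so $\psi_{w^*}(x)=0$. Therefore $q\le\varepsilon_{\mathsf S}+\xi$ and $h\le\varepsilon_{\mathsf O}/p$. This gives $\varepsilon^*\le\varepsilon+\rho$.

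Next, $\|w^*\|\le3s\sqrt D$, so $K^*\le9D\log(1/\xi)$. Since $\xi\ge D/n$ and $\xi\ge(D/m)^2$,
$$K^*/n\le9\sigma,\qquad K^*/m\le18\beta,\qquad q+K^*/n\le11\max\{\alpha,(D/m)^2\}.$$
By (3), the $\Psi$ term of (7) is at most $18\max\{\Psi(\alpha,\beta),D/m\}$. Also $u\le4\operatorname{Log}(1/\delta)$. Hence $r=O(\rho+\varepsilon_{\mathsf M})$, and Theorem 8 applies. $\square$

**Why a new algorithm is needed.** The rule of DFDF minimizes the number of pool points with $\langle w,x\rangle\ge-\gamma$, subject to $\|w\|\le1$ and a margin constraint on the target sample. No analysis that covers all its minimizers can give Theorem 9.

To see this, take $\gamma=0.3$ and let $\mathsf S$ be the point mass at $e_0$. Let $\mathsf O$ be uniform on the points $(e_i-e_0)/\sqrt2$, for $1\le i\le\lceil2N/\log N\rceil$. Fix large $n$ and $m$, and let $N\to\infty$ with $p=m/N$. By the coupon collector bound, with probability tending to one the pool misses some index $i$. Then $w=(e_0+2e_i)/\sqrt5$ is a minimizer, since it counts only the copies of $e_0$. It accepts bad mass of order $(\log N)/N$ and good mass $m/N$, so its error tends to $1$. The bound of Theorem 9 is small and does not change with $N$.

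## 4 Lower Bounds on Error

All our hard instances lie in the mixture model, with $R=1$ and $\gamma=D^{-1/2}$. It suffices to prove a lower bound for each term of $\varepsilon+\rho$, truncated at $1$.

### 4.1 A warm-up

We begin with the last statement of Theorem 2, which also handles the term $\varepsilon$. Let $v=e_0$, and take $M$ distinct unit vectors other than $\pm e_0$, called atoms. There are two cases:

- $(s,o)=(\varepsilon_{\mathsf S},1)$, and every atom has $\langle v,x\rangle<-\gamma$;
- $(s,o)=(1,\varepsilon_{\mathsf O})$, and every atom has $\langle v,x\rangle>\gamma$.

We may assume $s,o>0$. Put $\pi=ps/(ps+(1-p)o)$. After decreasing the overlap parameter by an arbitrarily small amount, we may assume that $\pi$ is rational and $\pi M$ is an integer.

Declare a uniformly random set of $\pi M$ atoms good. The target $\mathsf S$ spreads mass $s$ evenly over the good atoms and puts the rest at $e_0$. The distribution $\mathsf O$ spreads mass $o$ evenly over the other atoms and puts the rest at $-e_0$. The overlap conditions hold. By the choice of $\pi$, all atoms have the same $\mathsf B$-mass, so $\mathsf B$ does not depend on the good set.

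Let $\chi_i$ indicate that atom $i$ is good. Put $\mu=s/(\pi M)$ and $y_i=\min\{1,\mathsf B^f(\{i\})/\mu\}$. The error is at least $\mu\sum_i\chi_i(1-y_i)$ and also at least $\mu\sum_i(1-\chi_i)y_i$. Averaging these bounds with weights $1-\pi$ and $\pi$ gives
$$d_{\rm tv}(\mathsf B^f,\mathsf S)\ge s(1-\pi)-\mu\sum_i(\chi_i-\pi)y_i.$$

Condition on the data and the algorithm's randomness, which fixes the $y_i$. The good set is then uniform among those containing the atoms in the target sample. So the last sum has mean $O(n)$ and, by negative correlation, variance at most $M$. As $M\to\infty$, the error is at least $s(1-\pi)-o(1)$ with probability $1-o(1)$.

Finally, $s(1-\pi)\ge(1-p)\varepsilon_{\mathsf S}$ in the first case, and $s(1-\pi)\ge(1-p)\varepsilon_{\mathsf O}/(p+\varepsilon_{\mathsf O})$ in the second. This proves the claim.

Appendix C treats the terms of $\rho$. It hides one bad atom in each of $\Theta(D)$ large blocks. An accurate filter must produce a short list containing half of these atoms, and the samples carry too little information for that.

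## 5 Unknown Parameters and Misspecified Pools

The filter (6) does not depend on the decomposition or on its parameters. Theorem 9 therefore holds for the best choice of all of them, at no extra cost. In particular, the filter competes with every halfspace under no assumption relating $\mathsf S$ to $\mathsf B$.

**Corollary 10.** *Let $\mathsf S$ and $\mathsf B$ be arbitrary distributions on $\mathbb R^d$. Fix a unit vector $v$ and $D\ge1$. Let $P=\{x:\langle v,\bar x\rangle>D^{-1/2}\}$, and suppose $p:=\mathsf B(P)>0$. Put*
$$\epsilon_0=d_{\rm tv}(\mathsf B^{\mathbf 1_P},\mathsf S),\qquad \epsilon_1=\mathsf B\big(|\langle v,\bar x\rangle|\le D^{-1/2}\big)/p.$$
*With probability at least $1-\delta$, the filter of Theorem 9 with $\eta=1$ has error $O(\epsilon_0+\epsilon_1+\rho)$, where $\rho$ is evaluated at $\varepsilon_{\mathsf S}=\epsilon_0$.*

*Proof.* Take $\mathsf G=p\min\{\mathsf B^{\mathbf 1_P},\mathsf S\}$, which has mass $p(1-\epsilon_0)$, and let $\mathsf H=\mathsf B-\mathsf G$. Definitions 1 and 2 hold with $\varepsilon_{\mathsf M}=\varepsilon_{\mathsf S}=\epsilon_0$ and $\varepsilon_{\mathsf O}=p(\epsilon_0+\epsilon_1)$. $\square$

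**Other filter classes.** Theorem 8 uses no geometry. For a countable class of binary filters with prior weights $\Pi(w)>0$, take $Q_w$ to be the point mass at $w$. Then $\psi_w=w$ and $K(w)=\log(1/\Pi(w))$.

Theorem 9 also holds in any separable Hilbert space, and hence for kernels with such feature spaces. Fix an orthonormal basis, and let $\Pi$ be the law of a sequence of independent standard Gaussians. Let $Q_w$ be its shift by a finitely supported rational sequence $w$, and define $\langle g,\bar x\rangle$ as the upper limit of the partial sums. The formulas for $K(w)$ and $\varphi_w$ are unchanged, and so is the proof.

## 6 Conclusion and Open Problems

We have determined the minimax error of margin-based filtering up to constants, and shown that ignorance of the parameters does not change it.

The result is statistical. As in DFDF, we give no polynomial-time algorithm, and our filter solves new optimization problems for each point it scores. We do not know whether a single halfspace can attain the same rate. The exact limiting error when both overlap parameters are positive is also open. For small $p$, Theorems 1 and 2 place it between the maximum and the sum of the two summands of $\varepsilon$.

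## A Concentration Bounds

Both parts of the next lemma are standard.

**Lemma 11.** *Let $u>0$ and $\tau\in(0,1]$.*

*(a) Let $Y_i\in[0,1]$ be adapted to a filtration, with conditional means $\mu_i$ given the past. Each of the following holds with probability at least $1-e^{-u}$, simultaneously for all $t$:*
$$\sum_{i\le t}Y_i\le(1+\tau)\sum_{i\le t}\mu_i+\frac u\tau,\qquad \sum_{i\le t}\mu_i\le(1+\tau)\Big(\sum_{i\le t}Y_i+\frac u\tau\Big).$$

*(b) Let $\omega_i$ be i.i.d., let $\ell(g,\omega)\in[0,1]$ be measurable, and put $\ell_w(\omega)=\mathbb E_{g\sim Q_w}\ell(g,\omega)$. Fix $\lambda\in\mathbb R$. With probability at least $1-e^{-u}$, for all $t$ and $w$,*
$$\lambda\sum_{i\le t}\ell_w(\omega_i)\le t(e^\lambda-1)\,\mathbb E\ell_w(\omega_1)+K(w)+u.$$

*Proof.* For $Y\in[0,1]$, convexity gives $\mathbb Ee^{\lambda Y}\le\exp((e^\lambda-1)\mathbb EY)$. Therefore
$$\exp\Big(\sum_{i\le t}\big(\lambda Y_i-(e^\lambda-1)\mu_i\big)\Big)$$
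is a nonnegative supermartingale starting at $1$. By Ville's inequality, it stays below $e^u$ with probability at least $1-e^{-u}$. For (a), take $\lambda=\pm\tau$ and use
$$e^\tau-1\le\tau(1+\tau),\qquad 1-e^{-\tau}\ge\tau/(1+\tau).$$

For (b), form this supermartingale for each $g$, and average over $g\sim\Pi$ before applying Ville's inequality. Then use the Donsker–Varadhan inequality $\mathbb E_QF\le d_{\rm KL}(Q\|\Pi)+\log\mathbb E_\Pi e^F$. $\square$

## B Missing Proofs from Section 3

**Proof of Lemma 3.** If $\mathsf B(f)=0$, then $L_1(f)=\mathsf G(1)$ and the right side is at least $1$. Otherwise, both $\mathsf B^f$ and $\mathsf S$ dominate the measure $f\mathsf G/\max\{p,\mathsf B(f)\}$. Hence
$$d_{\rm tv}(\mathsf B^f,\mathsf S)\le1-\frac{\mathsf G(f)}{\max\{p,\mathsf B(f)\}}.$$
If $\mathsf B(f)\le p$, this is at most $\varepsilon_{\mathsf M}+L_1(f)/p$. If $\mathsf B(f)>p$, it equals $\mathsf H(f)/\mathsf B(f)$. In that case
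$$\mathsf H(f)-z\mathsf B(f)=L_z(f)-z\mathsf G(1)\le\max\{0,L_z(f)-zp\}+p\varepsilon_{\mathsf M}.$$
Dividing by $\mathsf B(f)>p$ gives $\mathsf H(f)/\mathsf B(f)\le\max\{z,L_z(f)/p\}+\varepsilon_{\mathsf M}$. $\square$

**The event $\mathcal E$.** Put $m_t=pt$, so that $m/2\le m_t\le m$ for $t\in T$. Put $X_t(w)=\sum_{i\le t}Z_i\varphi_w(x_i)$. Let $\mathcal E$ be the event that the following hold for all $t\in T$, $w\in\mathcal W$ and $\lambda\in\{\tau,1,2,\dots\}$:
$$\mathsf S(\varphi_w)\le(1+\tau)\Big(a(w)+\frac u{\tau n}\Big),\tag{11}$$
$$\lambda X_t(w)\le(e^\lambda-1)\,m_t\,\mathsf S(\varphi_w)+K(w)+u+\lambda,\tag{12}$$
$$\frac{(1-\varepsilon_{\mathsf M})m_t}{1+\tau}-\frac u\tau\le k_t\le(1+\tau)m_t+\frac u\tau,\tag{13}$$
$$a(w^*)\le(1+\tau)q+\frac{K^*+u}{\tau n},\tag{14}$$
$$\mathrm{FP}_t(w^*)\le(1+\tau)m_th+\frac u\tau,\qquad X_t(w^*)\ge\frac{m_t(q-\varepsilon_{\mathsf M})}{1+\tau}-\frac u\tau.\tag{15}$$

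Inequality (11) is Lemma 11(b) on the target sample, with loss $1-g(x)$ and $\lambda=-\tau$. For (12), apply Lemma 11(b) to the loss $Z(1-g(x))$ with $u+\lambda$ in place of $u$, and use $\mathsf G\le p\mathsf S$. Summed over $\lambda$, its failure probability is at most $2e^{-u}$.

The five inequalities in (13)–(15) follow from Lemma 11(a). The last uses $\mathsf G(\varphi_{w^*})\ge pq-p\varepsilon_{\mathsf M}$, which holds because $p\mathsf S-\mathsf G$ is a nonnegative measure of mass at most $p\varepsilon_{\mathsf M}$. In total, $\Pr[\mathcal E]\ge1-8e^{-u}$.

**Proof of Lemma 4.** The bounds on $k_t$ follow from (13), since $\varepsilon_{\mathsf M}$ and $u/m$ are at most $r_0$. In particular $k_t\ge m/3$.

Fix $w$, and write $a=a(w)$ and $K=K(w)$. We claim that
$$X_t(w)\le(1+\tau)^2m_ta+\frac1\tau\Psi(m_ta,K)+O(mr).\tag{16}$$

Suppose first that $K\le e\,m_ta$, so that $\Psi(m_ta,K)=K$. Use (12) with $\lambda=\tau$, followed by (11). The terms other than the first two in (16) total $O(mu/n+u)=O(mr)$.

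Now suppose $K>e\,m_ta$. Then $a\ge K/(\tau n)>0$. Take
$$\lambda=\Big\lfloor\log\frac K{m_ta}\Big\rfloor\ge\max\Big\{1,\ \frac12\log\frac K{m_ta}\Big\}.$$
We have $e^\lambda m_t\le K/a\le\tau n$, so (11) gives $e^\lambda m_t\mathsf S(\varphi_w)\le(1+\tau)(K+u)$. By (12),
$$X_t(w)\le\frac{(2+\tau)(K+u)}\lambda+1\le5\Psi(m_ta,K)+3u+1.$$
This proves (16).

By (4), $\mathrm{FN}_t(w)\le(1+\tau)X_t(w)$. Substitute $m_t\le(1+2\tau)k_t$ in (16) and divide by $k_t$. The lemma follows from $(1+\tau)^3(1+2\tau)\le1+6\tau$ and $(1+\tau)(1+2\tau)\le2$. $\square$

**Proof of Lemma 5.** By (8) and $\eta=100\tau\le1$,
$$(1+20\tau)\varepsilon^*\le1-40\tau.\tag{17}$$

Write $a^*=a(w^*)$. By (14), $(1+6\tau)a^*\le(1+8\tau)q+O(r)$. We also have $\Psi(a^*,K^*/m)=O(r)$. Indeed, if $u\le K^*$, then $a^*\le(2/\tau)(q+K^*/n)$, and the claim follows from (7). If $u>K^*$, then $\Psi(a^*,K^*/m)\le u/m\le r$.

Lemma 4 and (17) now give
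$$\mathrm{FN}_t(w^*)/k_t\le(1+8\tau)q+O(r)\le1-\tau.$$
Thus $A_t(w^*)\ge\tau k_t\ge\tau m/3$. It follows that
$$b_t(w^*)\le\bar q:=(1+8\tau)q+C_1r$$
for a constant $C_1=C_1(\eta)$.

By (4), (15) and the bounds on $k_t$,
$$\mathrm{FN}_t(w^*)/k_t\ge(1-4\tau)q-O(r),\qquad \mathrm{FP}_t(w^*)/k_t\le(1+4\tau)h+O(r).$$
Since $1/k_t=O(r)$, equation (9) gives, for some $C_2=C_2(\eta)$,
$$\frac{A_t(w^*)+1}{k_t}\le1-\bar q+\bar h,\qquad \bar h:=(1+4\tau)h+12\tau q+C_2r.$$

Define $z=\bar q+\bar h/(1+\bar h)$, which is deterministic. The function $x/(1+x)$ is concave and $1$-Lipschitz on $[0,\infty)$, and vanishes at zero. Hence
$$z\le(1+20\tau)q+(1+4\tau)\frac h{1+h}+O(r)\le(1+20\tau)\varepsilon^*+O(r).$$
By (17), $\bar q\le z\le1-\tau$, so $w^*$ is admissible. Finally,
$$1-\frac{(1-\bar q)^2}{1-\bar q+\bar h}=\bar q+\frac{(1-\bar q)\bar h}{1-\bar q+\bar h}\le z.$$
Therefore
$$\frac{A_t(w^*)}{(1-b_t(w^*))^2}+1\le\frac{A_t(w^*)+1}{(1-\bar q)^2}\le\frac{k_t}{1-z}.\qquad\square$$

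**Proof of Lemma 7.** Condition on the target sample. For $t\in T$, let
$$Y_t=cZ_t(1-f_t(x_t))+(1-c)(1-Z_t)f_t(x_t)\in[0,1].$$
The function $f_t$ depends only on the first $t-1$ pool points. Given the first $t-1$ pairs, $Y_t$ therefore has mean $L_c(f_t)$. By Lemma 11(a), with probability at least $1-e^{-u}$,
$$\sum_{t\in T}L_c(f_t)\le(1+\tau)\Big(\sum_{t\in T}Y_t+\frac u\tau\Big).$$

Now reverse time. Let $\mathcal F_t$ consist of the events that are invariant under permutations of the first $t$ pairs, so that $\mathcal F_N\subseteq\mathcal F_{N-1}\subseteq\cdots$. We have $f_t(x_t)=\psi_{w_t}(x_t)$, and $w_t$ is symmetric in $x_1,\dots,x_t$. Thus $Y_t$ is $\mathcal F_{t-1}$-measurable, and exchangeability gives $\mathbb E[Y_t\mid\mathcal F_t]=E_{t,c}/t$. By Lemma 11(a), with probability at least $1-e^{-u}$,
$$\sum_{t\in T}Y_t\le(1+\tau)\sum_{t\in T}\frac{E_{t,c}}t+\frac u\tau.$$
Combine the two bounds, divide by $|T|\ge N/2$, and use that $L_c$ is affine. $\square$

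## C Missing Proofs from Section 4

**Lower bound distributions.** Put $\kappa=2^{-16}$ and $J=\lfloor D/11\rfloor\ge D/22$. We will choose an integer $M$ and a number $y$ with
$$1/(M-1)\le y\le\kappa.$$
The atoms are the unit vectors $(e_0+e_{j,i})/\sqrt2$, for $j\in[J]$ and $i\in[M]$. For $\theta\in[M]^J$, call the $J$ atoms $(j,\theta_j)$ *bad* and the others *good*. Let $\mathsf U$, $\mathsf V_\theta$ and $\mathsf W_\theta$ be uniform on all atoms, the good atoms and the bad atoms, respectively.

In the *punctured* family, $\mathsf S_\theta=\mathsf V_\theta$. In the *flat* family, $\mathsf S_\theta=\mathsf U$. In both,
$$\mathsf B_\theta=p\mathsf S_\theta+py\mathsf W_\theta+(1-p-py)\,\delta_{-e_0},$$
where $\delta_{-e_0}$ is a point mass and the last two terms form $(1-p)\mathsf O_\theta$.

Consider the unit vector $v=(e_0-2\sum_je_{j,\theta_j})/\sqrt{1+4k_0}$, where $k_0=J$. Its inner product is $(2+8J)^{-1/2}>\gamma$ with good atoms, and is less than $-\gamma$ with bad atoms and with $-e_0$. So the punctured family has zero overlap. The flat family meets the overlap conditions whenever $1/M\le\varepsilon_{\mathsf S}$.

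All the $\mathsf B_\theta$ have the same support. If $f$ vanishes on it, we replace $f$ by $1$, which does not change $\mathsf B_\theta^f$. The *list* of $f$ consists of the $J+\lceil yJM\rceil$ atoms with the smallest values of $f$, with ties broken in a fixed order. Since $yM\ge1$, the list has at most $3yJM$ atoms.

**Lemma 12.** *If $d_{\rm tv}(\mathsf B_\theta^f,\mathsf S_\theta)<y/4$, then the list of $f$ contains at least $J/2$ bad atoms.*

*Proof.* Let $F=pf/\mathsf B_\theta(f)$. On atoms, $\mathsf B_\theta^f=F\cdot(\mathsf S_\theta+y\mathsf W_\theta)$.

Suppose $F<3/4$ on the whole list. The list has at least $yJM$ good atoms, each with target mass at least $1/(JM)$. Their total deficit is at least $y/4$, a contradiction.

Hence $F\ge3/4$ off the list. Each bad atom off the list then has a surplus of at least
$$\frac{3y}{4J}-\frac1{4JM}\ge\frac y{2J}.$$
So there are fewer than $J/2$ such atoms. $\square$

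Let $\bar{\mathsf B}=p(1+y)\mathsf U+(1-p-py)\delta_{-e_0}$, and define
$$I=n\,d_{\rm KL}(\mathsf S_\theta\|\mathsf U)+N\,d_{\rm KL}(\mathsf B_\theta\|\bar{\mathsf B}).$$
This does not depend on $\theta$. The first term is zero in the flat family and at most $n/(M-1)$ in the punctured family.

For the second term, the ratio $\mathsf B_\theta/\bar{\mathsf B}$ equals $1$ at $-e_0$ and is at most $1$ on good atoms. It is at most $2yM$ on bad atoms, whose total $\mathsf B_\theta$-mass is at most $2py$. Hence
$$N\,d_{\rm KL}(\mathsf B_\theta\|\bar{\mathsf B})\le2my\log(2yM).\tag{18}$$
In the punctured family with $y=1/(M-1)$, we have $\mathsf B_\theta=\bar{\mathsf B}$, so this term vanishes.

**Lemma 13.** *Suppose that $y\le(\operatorname{Log}\zeta)/\zeta$ and $I\le(D/704)\operatorname{Log}\zeta$ for some $\zeta>0$. Then every algorithm has, for some $\theta$, error at least $y/4$ with probability at least $1/2$.*

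*Proof.* We have $\log(1/y)\ge\frac12\operatorname{Log}\zeta$. For $\zeta\ge e$ this follows from $\log\zeta\le\sqrt\zeta$, and for $\zeta<e$ it follows from $y\le\kappa$. Therefore $I\le(J/16)\log(1/y)$.

Draw $\theta$ uniformly. Let $P_1$ be the probability that the list contains at least $J/2$ bad atoms. Let $P_0$ be the probability of the same event when the data are drawn from $\mathsf U^n\otimes\bar{\mathsf B}^N$, independently of $\theta$.

In the second experiment, condition on $f$. The number of listed bad atoms is then a sum of independent indicators with mean at most $3yJ$. The Chernoff bound gives $P_0\le(6ey)^{J/2}\le y^{J/4}$.

By data processing, as in Fano's inequality, $I\ge P_1\log(1/P_0)-\log2$. Thus
$$P_1\le\frac{I+\log2}{(J/4)\log(1/y)}\le\frac14+\frac14.$$
Lemma 12 completes the proof. $\square$

**Proof of Theorem 2.** Section 4.1 handles $\varepsilon$ and the last statement. We treat the terms of $\rho$ in turn.

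*The term $\sigma$.* Use the punctured family. Choose $M$ so that $y=1/(M-1)$ lies between $\frac\kappa2\min\{1,\sigma\}$ and $\kappa\min\{1,\sigma\}$. Then $I\le ny\le\kappa D\operatorname{Log}(n/D)$, and Lemma 13 applies with $\zeta=n/D$.

*The terms $D/m$ and $\log(1/\delta)/m$.* Use the punctured family with $\theta$ uniform and $M\ge\max\{2(n+N),\,1+1/y\}$. Reveal to the algorithm which component produced each pool point. Let $\mathcal A$ be the event that at most $J/4$ pool points come from $\mathsf W_\theta$.

Condition on all this information and on the algorithm's randomness. In a block with no point from $\mathsf W_\theta$, the bad atom is uniform among the unobserved atoms, of which there are at least $M/2$. So the expected number of such blocks whose bad atom is listed is at most $6yJ$.

On $\mathcal A$, Lemma 12 shows that error below $y/4$ requires at least $J/4$ such blocks. By Markov's inequality, this has conditional probability at most $24y\le1/2$. The error is therefore at least $y/4$ with probability at least $\Pr[\mathcal A]/2$. We use two values of $y$.

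- For $y=\kappa\min\{1,D/m\}$, the expected number of points from $\mathsf W_\theta$ is $my\le J/8$. Hence $\Pr[\mathcal A]\ge1/2$.
- For $y=\kappa\min\{1,\log(1/\delta)/m\}$, we have $\Pr[\mathcal A]\ge(1-py)^N\ge e^{-2my}\ge\sqrt\delta$.

Since $\delta<1/4$, both choices give $\Pr[\mathcal A]/2>\delta$.

*The term $\log(1/\delta)/n$.* Use the punctured family with a single block and $\theta\in\{1,2\}$. Choose $y=1/(M-1)$ between half of $\kappa\min\{1,\log(1/\delta)/n\}$ and that value. The two instances have the same $\mathsf B$, and their targets are at distance $y$.

Under either instance, the target sample avoids atoms $1$ and $2$ with probability $(1-y)^n\ge\sqrt\delta$. Conditional on this event, $\mathsf B^f$ has the same law in both instances. So in one of them, the error is at least $y/2$ with probability at least $\sqrt\delta/2>\delta$.

*The term $\Psi=\Psi(\alpha,\beta)$.* If $\Psi\le\max\{\alpha,D/m\}$, the bounds already proved for $\varepsilon_{\mathsf S}$, $\sigma$ and $D/m$ suffice. Assume otherwise. Then $\beta>D/m$, which forces $m/D>e$ and $\beta<1$. By (3),
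$$(D/m)^2<\alpha<\Psi\le\beta<1.$$

Take $y=\kappa\Psi$ and $M=1+\lceil1/(\kappa\alpha)\rceil$. Then $1/(M-1)\le\kappa\alpha\le y\le\kappa$ and $2yM\le6\beta/\alpha$. By (18), the pool contributes to $I$ at most
$$2\kappa m\Psi\cdot3\operatorname{Log}(\beta/\alpha)=6\kappa m\beta=6\kappa D\operatorname{Log}(m/D).$$

If $\varepsilon_{\mathsf S}\ge\alpha/2$, use the flat family. It is allowed because $1/M\le\varepsilon_{\mathsf S}$, and its target sample contributes nothing to $I$.

If $\varepsilon_{\mathsf S}<\alpha/2$, use the punctured family. Now $\sigma>\alpha/2$, so the target sample contributes at most
$$\kappa n\alpha\le2\kappa D\operatorname{Log}(n/D)\le12\kappa D\operatorname{Log}(m/D).$$
The last inequality is immediate if $n/D<e$. Otherwise $\sqrt{D/n}\ge\sigma>\frac12(D/m)^2$, so $n/D<4(m/D)^4$, and it follows again.

In both cases,
$$I\le18\kappa D\operatorname{Log}(m/D)\le(D/704)\operatorname{Log}(m/D).$$
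Since $y\le\beta$, Lemma 13 applies with $\zeta=m/D$.

We have now bounded the error below by a constant multiple of each term of $\varepsilon+\rho$, truncated at $1$. Taking the largest term proves the theorem. $\square$
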